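# Classifier-Free Guidance Is Contrastive PCA on Random Features of High-Dimensional Data with Bounded Posterior Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang and Qu explained classifier-free guidance (CFG) by three effects: a mean shift, amplification of positive contrastive principal components (CPCs), and suppression of negative ones. Their theorem requires Gaussian data with commuting covariances. We prove the mechanism for nonlinear models in a high-dimensional limit. We assume exact scores, a bounded posterior covariance for the data and a Lipschitz embedding of it, and a class that depends on finitely many random projections of the embedding. At every fixed guidance strength $\gamma$ and positive noise level, these features obey a closed equation with memory, in which the data enter through one scalar kernel. For classes with Gaussian features, defined through a cutoff that is removed in the limit, the guided features are Gaussian and their principal axes are the CPCs. Every positive CPC is amplified and every negative CPC is suppressed. The squared Mahalanobis distance between two such classes differing only in their mean grows by a factor of at least $1+\gamma$. The variance predicted by the linear theory is a sharp lower bound, and on a scale-free patch model we compute a different limiting value.

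## 1 Introduction

A diffusion model generates a sample by following a denoiser $\mathcal D(x;\sigma)$ from high noise to low noise. CFG [2] extrapolates from the unconditional denoiser past the conditional one. In the formulation of [3], it solves

$$
\frac{dx}{d\sigma}=\frac{x-(1+\gamma)\mathcal D(x;\sigma,c)+\gamma\mathcal D(x;\sigma)}{\sigma},\qquad \gamma\ge0. \tag{1}
$$

Li, Wang and Qu [1] proposed that (1) works by contrasting covariances. They solved it for two Gaussians with common principal components. There, guidance shifts the mean, enlarges the directions in which the class has excess variance, and shrinks those in which it has less. They observed the same effects in trained networks. However, networks are far from linear at low noise, and [1] leaves the mechanism in that regime open.

Most other analyses also use special distributions. These include Gaussian mixtures [5, 7] and one-dimensional examples [4, 6]. The work [8] gives a heuristic mean-field theory for mixtures and an exact solution for commuting Gaussians. The work [10] treats a common-radius Gaussian mixture guided against one Gaussian of the same covariance. For general data, Jiang and Ma [9] give an exact density formula, and [11] gives a first-order response formula. Both involve integrals along a high-dimensional trajectory, which remains unknown.

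We ask two questions. *(i) Does the contrastive mechanism hold for nonlinear denoisers, including at low noise? (ii) Does the linear model predict its strength correctly?*

We study them for classes defined by a few random directions in an embedding, much as a prompt is represented by a direction in a learned feature space. The data may be discrete, lie on curved manifolds or have exponentially many modes. The main restriction is a dimension-free bound on posterior covariances.

**Contributions.** With exact scores, under Assumptions 1 and 2 below, and as the dimension tends to infinity at a fixed positive noise level, we prove the following.

- CFG reduces to a closed equation for the class features. Its memory kernel is the derivative of a correlation function of the *unconditional* sampler (Theorem 1).
- For Gaussian class features, CFG acts separately on each CPC (Theorem 2). It amplifies positive CPCs, suppresses negative ones and increases the standardized class mean, with bounds that hold for every kernel (Theorem 3).
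- The linear variance formula of [1] is the smallest possible value. On independent patches spread over many scales, the deterministic sampler instead approaches the variance formula of a stochastic sampler (Theorem 4).

## 2 Preliminaries

### 2.1 Optimal Denoisers and Posterior Covariance

Let $X\sim p$ in $\mathbb R^d$. Throughout, $Z$ is an independent standard Gaussian vector. Put
$$r=1/\sigma,\qquad z=x/\sigma,\qquad w=1+\gamma .$$
A noisy sample is then $z=rX+Z$, with density $p_r$. The posterior of $X$ is proportional to $e^{rz\cdot x-r^2|x|^2/2}p(dx)$. We write $\langle\cdot\rangle$ and $\operatorname{Cov}$ for its means and covariances, and $\bar X=X-\langle X\rangle$.

The optimal denoiser is $D_r(z)=\langle X\rangle$. Let $D_r^c$ be the conditional denoiser and $\Delta_r=D_r^c-D_r$. The unconditional sampler and the guided sampler (1) become

$$
\dot z_r=D_r(z_r),\qquad \dot z^\gamma_r=D_r(z^\gamma_r)+w\Delta_r(z^\gamma_r). \tag{2}
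$$

Both start at infinite noise from the same seed $z_0=z_0^\gamma\sim\mathcal N(0,I_d)$.

### 2.2 Contrastive Principal Components

The CPCs of a class are the eigenvectors of the difference between its covariance and the unconditional covariance [12]. Our features will have unconditional covariance $I$ and class covariance $\Lambda$. An eigenvector of $\Lambda$ with eigenvalue $\lambda$ is thus a positive CPC if $\lambda>1$ and a negative CPC if $\lambda<1$. For commuting Gaussians, [1, Theorem 1] says that guidance changes its final variance from $\lambda$ to $\lambda^{1+\gamma}$.

### 2.3 Data and Classes

**Assumption 1.** For a constant $K\ge 1$:

1. The embedding $\phi:\mathbb R^d\to\mathbb R^N$ is $K$-Lipschitz, with $\mathbb E\phi(X)=0$ and $\mathbb E|\phi(X)|^2=d$.
2. For all $\theta\in\mathbb R^d$ and $\tau\ge0$, the measure $e^{\theta\cdot x-\tau|x|^2/2}p(dx)$ is finite. Under its normalization, the covariance of $(X,\phi(X))$ has operator norm at most $K$.

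For $\tau>0$ these measures are the posteriors of Section 2.1. For $\phi(x)=x$, the second condition amounts to $\|\nabla_x\mathcal D(x;\sigma)\|=O(\sigma^{-2})$.

The second condition holds for uniformly strongly log-concave data with any Lipschitz embedding, by the Poincaré inequality. It also holds for data made of arbitrary independent patches of bounded diameter, with an embedding that acts patch by patch.

**Assumption 2.** Let $V\in\mathbb R^{N\times k}$ have independent $\mathcal N(0,1/d)$ entries. The class is
$$p(dx\mid c)\propto f\big(V^\top\phi(x)\big)\,p(dx),$$
where $\log f\in C_b^3(\mathbb R^k)$, meaning that it and its first three derivatives are bounded and continuous.

The matrix $V$ is drawn once and then defines the class. For large $d$, the features $V^\top\phi(X)$ are nearly standard Gaussian ([13], or Lemma 4 at $u=0$). Within the class, their law is this Gaussian reweighted by $f$. Even for Gaussian $p$ and $\phi(x)=x$, we assume no alignment between $V$ and the principal components of $p$.

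## 3 Analyzing CFG in Nonlinear Models

We first reduce CFG to an equation in $k$ dimensions (Section 3.1). We then solve for its effect on the CPCs (Section 3.2).

### 3.1 The Class Features Obey a Closed Equation

Let $M_r(z)=\langle\phi(X)\rangle$ and $J_r(z)=\operatorname{Cov}(X,\phi(X))\in\mathbb R^{d\times N}$. The denoised features along the two trajectories are
$$\xi(r)=V^\top M_r(z_r),\qquad m(r)=V^\top M_r(z_r^\gamma).$$
For $\phi(x)=x$, these are projections of the denoised image. Define

$$
C(r,u)=\frac1d\,\mathbb E\big[M_r(z_r)\cdot M_u(z_u)\big],\qquad R(r,u)=\partial_uC(r,u),\qquad \rho(r)=C(r,r). \tag{3}
$$

These functions depend on neither the class nor $\gamma$. The number $\rho(r)\in[0,1]$ is the fraction of embedding variance resolved at noise level $1/r$. Put
$$H(\rho,y)=\mathbb Ef\big(y+\sqrt{1-\rho}\,Z\big),\qquad a=\nabla_y\log H .$$
For a bounded input path $\eta$, let $\mathcal Y[\eta]$ be the solution of

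$$
y(r)=\eta(r)+w\int_0^rR(r,u)\,a\big(\rho(u),y(u)\big)\,du. \tag{4}
$$

It exists and is unique, because $a$ is Lipschitz in $y$ and $R$ is bounded (Lemma 2). Finally, let $\xi^G$ have $k$ independent centered Gaussian coordinates, each with covariance $C$.

Fix $K,k,f,\gamma$ and $r_*<\infty$. The symbol $\lesssim$ hides constants depending only on these, and $d_{\rm BL}$ is the bounded-Lipschitz distance.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for $d\ge2$ and $r\le r_*$.*

*(a) The guidance vector satisfies*
$$\int_0^{r}\mathbb E\big|\Delta_u(z_u^\gamma)-J_u(z_u^\gamma)\,V\,a(\rho(u),m(u))\big|^2\,u\,du\lesssim(\log d)^{-1/2}.$$

*(b) The guided features are determined by the unconditional features of the same seed:*
$$\mathbb E\big|m(r)-\mathcal Y[\xi](r)\big|\lesssim(\log d)^{-1/4}.$$

*(c) As $d\to\infty$, uniformly over $(p,\phi)$,*
$$\mathbb E_V\,d_{\rm BL}\Big(\operatorname{Law}(m(r)\mid V),\ \operatorname{Law}\big(\mathcal Y[\xi^G](r)\big)\Big)\to0 .$$

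The proof is in Appendices A and B. The identity $R=\partial_uC$ is a fluctuation–dissipation relation in the sense of [14]: the response to guidance can be read from unguided trajectories.

At small noise, $m$ is close to the features of the sample $x_\sigma=\sigma z^\gamma_{1/\sigma}$ itself. Appendix A shows that

$$
1-\rho(1/\sigma)\le K^2\sigma^2,\qquad \mathbb E\big|V^\top\phi(x_\sigma)-m(1/\sigma)\big|^2\le\Big(\frac{\sup f}{\inf f}\Big)^{w}kK^2\sigma^2 . \tag{5}
$$

### 3.2 How Nonlinear CFG Acts on Contrastive Components

To give the class features mean $\mu$ and covariance $\Lambda\succ0$, let $f_\infty$ be the density of $\mathcal N(\mu,\Lambda)$ with respect to $\mathcal N(0,I_k)$. Since $\log f_\infty$ is unbounded, we use the cutoff
$$\log f_B(y)=\chi(y/B)\log f_\infty(y).$$
Here $\chi$ is smooth and compactly supported, $0\le\chi\le1$, and $\chi=1$ on the unit ball.

Let $(\lambda_i,v_i)$ be the eigenpairs of $\Lambda$. The drift associated with $f_\infty$ is

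$$
a_\infty(\rho,y)=\mu+\sum_i\frac{\lambda_i-1}{1+(\lambda_i-1)\rho}\,v_iv_i^\top(y-\rho\mu). \tag{6}
$$

The term $\mu$, the terms with $\lambda_i>1$ and the terms with $\lambda_i<1$ are the three components of [1]. In Theorem 1(a), the drift acts on the *denoised* features and is carried back to the image by the sample-dependent matrix $J_uV$. This agrees with the observation in [1, Section 4.2] that low-noise CPC guidance works better on the denoiser's output than on its input.

With the drift (6), equation (4) splits into scalar equations along the $v_i$:

$$
y(r)=\xi^G(r)+w\int_0^rR(r,u)\frac{\mu+(\lambda-1)y(u)}{\lambda_u}\,du,\qquad \lambda_u:=1+(\lambda-1)\rho(u). \tag{7}
$$

Here $\mu$ and $\xi^G$ denote single coordinates. Fix $r>0$ and write $\rho=\rho(r)$, which is positive by Lemma 2. Define the *mean gain* $g(\lambda)$ and the *variance gain* $G(\lambda)$ by
$$\mathbb E\,y(r)=\rho\,g(\lambda)\mu,\qquad \operatorname{Var}y(r)=\rho\,G(\lambda).$$

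**Theorem 2.** *Under Assumptions 1 and 2 with $f=f_B$, and for fixed $r>0$,*
$$\lim_{B\to\infty}\ \limsup_{d\to\infty}\ \sup_{(p,\phi)}\ \mathbb E_V\,d_{\rm BL}\Big(\operatorname{Law}(m(r)\mid V),\ \mathcal N\big(\rho\,g(\Lambda)\mu,\ \rho\,G(\Lambda)\big)\Big)=0 .$$

The gains depend on the data, and the kernel $R$ is not assumed to be positive. The next theorem determines the direction of their effect regardless.

**Theorem 3.** *Let $C$ come from any model satisfying Assumption 1, and let $\lambda,r>0$. If $\gamma=0$, then $G=\lambda_r$ and $g=1$. If $\gamma>0$, then $g>0$ and*

$$
G\ge\lambda_r^{1+\gamma},\qquad \frac1G\ge\frac{1+\gamma}{\lambda_r}-\gamma,\qquad \frac{g^2}{G}\ge\frac{1+\gamma}{\lambda_r}. \tag{8}
$$

*For $\gamma>0$ and $\lambda\ne1$, the first bound is an equality if and only if $C(r,u)^2=\rho(r)\rho(u)$ for all $u\le r$.*

Both proofs are in Appendix C. By (5), $\lambda_r\to\lambda$ as the noise vanishes. Compared with conditional sampling, guidance has three effects on the limiting law.

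- **Positive CPCs are amplified.** If $\lambda>1$, the variance is multiplied by at least $\lambda_r^\gamma>1$.
- **Negative CPCs are suppressed.** If $\lambda<1$, the multiplier lies between $\lambda_r^\gamma$ and $1/(1+\gamma(1-\lambda_r))<1$.
- **Class means separate.** Take two classes with the same $V$ and $\Lambda$. The last bound in (8) multiplies their squared Mahalanobis distance by at least $1+\gamma$. Also $g\ge\sqrt{1+\gamma}\,\lambda_r^{\gamma/2}$, so the mean itself moves outward along every CPC with $\lambda\ge1$.

For $p=\mathcal N(0,I)$ and $\phi(x)=x$, we have $M_r(z_r)=\sqrt{\rho(r)}\,z_0$, so the equality condition holds. This recovers the variance formula of [1] and shows that the first bound is sharp. Whenever the denoised embeddings at two noise levels are imperfectly correlated, that formula understates amplification and overstates suppression.

## 4 Investigating CFG on Scale-Free Data

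Natural images carry roughly equal variance in each octave of spatial frequency. We compute the gains in a nonlinear model with this property.

Let $\nu$ be a centered law on $\mathbb R^{d_0}$ with second moment $d_0$, either compactly supported or Gaussian. Draw $X_1,\dots,X_n$ independently from $\nu$, and set
$$X=(\sqrt{b_1}X_1,\dots,\sqrt{b_n}X_n),\qquad b_j\propto\Big(j+\frac{n}{e^{2L}-1}\Big)^{-1},\qquad \frac1n\sum_jb_j=1 .$$
Take $\phi(x)=x$. Assumption 1 holds with $K$ depending only on $\nu$ and $L$. The patch amplitudes span a factor of about $e^L$.

**Theorem 4.** *For $\lambda\ne1$ there is a constant $c=c(\nu,\lambda,\gamma)$ such that, for all $L\ge c$ and $r>0$,*
$$\limsup_{n\to\infty}\left(\Big|\rho G-\frac{\lambda_r^{2+2\gamma}-\lambda_r}{(1+2\gamma)(\lambda-1)}\Big|+\Big|\rho g-\frac{\lambda_r^{1+\gamma}-1}{\lambda-1}\Big|\right)\le\frac cL .$$

The proof is in Appendix D. With many scales and vanishing noise, the variance gain therefore approaches

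$$
\frac{\lambda(\lambda^{1+2\gamma}-1)}{(1+2\gamma)(\lambda-1)}, \tag{9}
$$

whatever the patch distribution. Relative to conditional sampling, this has two consequences.

- A strong positive CPC ($\lambda\gg1$) is amplified by about $\lambda^{2\gamma}/(1+2\gamma)$, compared with $\lambda^\gamma$ in the commuting model.
- A strong negative CPC ($\lambda\ll1$) is multiplied by about $1/(1+2\gamma)$, compared with $\lambda^\gamma$.

Bradley and Nakkiran [4] showed that guided deterministic and stochastic samplers differ on a one-dimensional Gaussian example with $\lambda=1/2$. After rescaling, (9) at $\lambda=1/2$ is their formula for the *stochastic* sampler. Here the sampler is deterministic, and each newly resolved scale supplies a fresh part of the seed.

## 5 Discussion and Conclusion

In our model, the contrastive mechanism requires Gaussian *features*, and random projection supplies them even when the data and the denoiser are nonlinear. The signs of the effects hold for every admissible data distribution. Their size is set by the kernel $C$, which can be estimated from unconditional trajectories.

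The results have several limits. They concern exact scores and continuous time, and they make no claim about perceptual quality. The parameters $K$, $k$, $\gamma$ and $\sigma>0$ are fixed as $d\to\infty$. The general convergence rate is slow, and its constants grow quickly as $\sigma\to0$. Assumption 1 excludes clusters separated by distances of order $\sqrt d$, and Assumption 2 excludes classes of vanishing probability. We do not know whether the last two bounds in (8) are sharp for $\lambda\neq1$.

# Appendices

## A Estimates for the Reverse Diffusion ODE

Write $\delta=(\log d)^{-1/2}$ and $S=S(X)=(X,\phi(X))$. Let $T_{u,r}$ be the flow of the unconditional equation in (2).

Since $p$ has all exponential moments, posterior moments are smooth in $(r,z)$. We have
$$\nabla D_r=r\operatorname{Cov}(X,X),\qquad \nabla M_r=rJ_r^\top .$$
Hence $T_{u,r}$ is $e^{Kr^2/2}$-Lipschitz for $u\le r$. The density $p_r$ solves $\partial_rp_r+\operatorname{div}(p_rD_r)=0$, so $z_r\sim p_r$. The Gaussian Poincaré inequality then gives

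$$
\operatorname{Var}_{p_r}F\le e^{Kr^2}\,\mathbb E_{p_r}|\nabla F|^2. \tag{10}
$$

This use of the flow goes back to [15]. Every posterior again satisfies the second part of Assumption 1, so (10) also holds when $p$ is replaced by a posterior.

### A.1 Concentration of Posterior Quadratic Forms

The idea of obtaining weak concentration from covariance bounds on all tilts appears in [16].

**Lemma 1.** *Under $p$ and under every posterior, $\langle|\bar S|^4\rangle\lesssim d^2$. For every matrix $Q$ with $\|Q\|\le1$, the variance of $\bar S^\top Q\bar S$ is $\lesssim\delta^2d^2$.*

*Proof.* The log-Laplace transform of $X$ has Hessian at most $KI$. The coordinates of $\bar X$ are therefore sub-Gaussian, and $\langle|\bar X|^4\rangle\lesssim d^2$. The first claim follows from $|\bar S|\le(1+K)(|\bar X|+\langle|\bar X|\rangle)$.

Let $F(x)=(S(x)-\langle S\rangle)^\top Q(S(x)-\langle S\rangle)$, and let $X'=X+Z/s$ with $s\ge1$. The Lipschitz bound and Cauchy–Schwarz give $\|F(X)-F(X')\|_{L^2}\lesssim d/s$. Also $\mathbb E|\nabla F(X')|^2\lesssim d$, so (10) at time $s$ gives $\operatorname{Var}F(X')\lesssim e^{Ks^2}d$.

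Choose $s^2=(\log d)/(2K)$. Then $\operatorname{Var}F(X)\lesssim d^2/\log d+d^{3/2}$. If this $s$ is below $1$, then $d$ is bounded and the first claim suffices. ∎

### A.2 Response and Correlation

In the Hilbert space $\mathcal H=L^2(\mathcal N(0,I_d);\mathbb R^N)$, define
$$e(r)=d^{-1/2}M_r\circ T_{0,r}.$$
Differentiating the posterior weight along the flow gives

$$
\frac{d}{dr}M_r(z_r)=\operatorname{Cov}\big(\phi(X),\ (z_r-rD_r)\cdot\bar X-r|\bar X|^2\big). \tag{11}
$$

For a fixed model this is $O(1+|z_0|)$ on bounded time intervals. By dominated convergence, $e$ is a $C^1$ curve, and

$$
e(0)=0,\qquad C(r,u)=(e(r),e(u)),\qquad R(r,u)=(e(r),\dot e(u)). \tag{12}
$$

For $u\le r\le r_*$, put
$$A_{r,u}=\nabla(M_r\circ T_{u,r}),\qquad \widehat R_{r,u}=d^{-1}\operatorname{tr}(A_{r,u}J_u).$$
We have $\|A_{r,u}\|\lesssim1$. Since $J_u$ has rank at most $d$, also $|\widehat R_{r,u}|\lesssim1$.

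**Lemma 2.** *Under $z\sim p_u$,*
$$\mathbb E\widehat R_{r,u}=R(r,u),\qquad \operatorname{Var}\widehat R_{r,u}\lesssim\delta^2,\qquad \operatorname{Var}\big(\|J_u\|_F^2/d\big)\lesssim\delta^2 .$$
*Moreover, $\dot\rho(r)=2r\,\mathbb E\|J_r\|_F^2/d>0$ for $r>0$.*

*Proof.* Fix $\Psi=M_r\circ T_{u,r}$. For every $s$,
$$\mathbb E[\Psi(sX+Z)\cdot\phi(X)]=\mathbb E[\Psi(z_s)\cdot M_s(z_s)].$$
Differentiating at $s=u$ gives
$$\mathbb E[\phi^\top A_{r,u}X]=\mathbb E[M_u^\top A_{r,u}D_u]+d\,(e(r),\dot e(u)).$$
The two expectations differ by $\mathbb E\operatorname{tr}(A_{r,u}J_u)$, which proves the first identity.

Taking $u=r$ gives the formula for $\dot\rho=2R(r,r)$. If $J_r\equiv0$, then $M_r$ is constant and hence zero. Uniqueness of Laplace transforms would then give $\phi(X)=0$ almost surely, contradicting Assumption 1.

For the variances, let $\Sigma_s(z)=\operatorname{Cov}(S,S)$ and let $v$ be a unit vector. By Lemma 1, for $\|Q\|\le1$,
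$$|\operatorname{tr}(Q\,\partial_v\Sigma_s)|=s\,\big|\langle(v\cdot\bar X)\,\bar S^\top Q\bar S\rangle\big|\lesssim\delta d .$$
So $\partial_v\Sigma_s$ and its blocks have nuclear norm $\lesssim\delta d$.

The Jacobian $U_s=\nabla T_{u,s}(z)$ solves $\dot U_s=\nabla D_s(T_{u,s}z)U_s$ with $U_u=I$. Differentiating in the direction $v$ and applying Gronwall's inequality in nuclear norm gives $\|\partial_vU_s\|_*\lesssim\delta d$. Now
$$\widehat R_{r,u}(z)=\frac rd\operatorname{tr}\big[J_r(T_{u,r}z)^\top\,U_r\,J_u(z)\big].$$
Each factor has bounded operator norm and a directional derivative of nuclear norm $\lesssim\delta d$. Hence $|\nabla\widehat R_{r,u}|\lesssim\delta$. The same holds for $\operatorname{tr}(J_u^\top J_u)/d$, and (10) finishes the proof. ∎

### A.3 Comparing Guided and Unconditional Laws

The next bound follows from the density formula of [9]. We include the calculation.

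**Lemma 3.** *For every $V$, the density $q_r$ of $z_r^\gamma$ satisfies $q_r\le(\sup f/\inf f)^w\,p_r$.*

*Proof.* Abbreviate $f=f(V^\top\phi(X))$. The field $\Delta_r=\operatorname{Cov}(X,f)/\langle f\rangle$ is smooth and bounded, so the guided flow is a global diffeomorphism.

Let $p_r^c$ be the noisy class density, $\pi_r=(p_r^c)^wp_r^{-\gamma}$ and $b=wD_r^c-\gamma D_r$. The continuity equations for $p_r$ and $p_r^c$, together with $\nabla\log(p_r^c/p_r)=r\Delta_r$, give
$$(\partial_r+b\cdot\nabla)\log\pi_r+\operatorname{div}b=w\gamma r|\Delta_r|^2\ge0 .$$
The same expression for $q_r$ is zero, and $q_0=\pi_0$. Thus $q_r\le\pi_r$. Finally, $p_r^c/p_r\le\sup f/\inf f$. ∎

To prove (5), note that under the unconditional law both $\mathbb E|\phi(X)-M_r|^2$ and $\mathbb E|\phi(X+\sigma Z)-M_r|^2$ are at most
$$\mathbb E|\phi(X+\sigma Z)-\phi(X)|^2\le K^2\sigma^2d .$$
The first of them equals $d(1-\rho)$. For the second claim in (5), apply Lemma 3 and then average over $V$.

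## B Proof of Theorem 1

The guided trajectory depends on $V$, so a central limit theorem for random projections does not apply along it directly. We first prove estimates at a point $z\sim p_u$ independent of $V$. Lemma 3 then transfers them to the guided trajectory.

### B.1 Random Projections of the Posterior

Let $\Gamma$ be the Gram matrix of a fixed number of vectors in $\mathbb R^N$, divided by $d$. Their projections by $V^\top$ form a Gaussian vector $Y_\Gamma\sim\mathcal N(0,\Gamma\otimes I_k)$. If $|\nabla^2F(y)|\lesssim1+|y|^2$, then

$$
|\mathbb EF(Y_\Gamma)-\mathbb EF(Y_{\Gamma'})|\lesssim|\Gamma-\Gamma'|\,(1+|\Gamma|+|\Gamma'|). \tag{13}
$$

Indeed, along the segment from $\Gamma'$ to $\Gamma$, the derivative of the expectation is $\frac12\mathbb E\operatorname{tr}[((\Gamma-\Gamma')\otimes I_k)\nabla^2F]$. We combine (13) with the two-copy argument of [13].

**Lemma 4.** *Let $z\sim p_u$ be independent of $V$, and put $y=V^\top M_u(z)$. Let $A(z)\in\mathbb R^{N\times d}$ not depend on $V$, with $\|A\|\lesssim1$. Then*

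$$
\mathbb E\big|\langle f\rangle-H(\rho(u),y)\big|^2\lesssim\delta, \tag{14}
$$

$$
\mathbb E\big|V^\top A\operatorname{Cov}(X,f)-d^{-1}\operatorname{tr}(AJ_u)\,\nabla H(\rho(u),y)\big|^2\lesssim\delta. \tag{15}
$$

*Proof.* Fix $z$. Put $v=\langle|\bar\phi|^2\rangle/d$, $\kappa=\operatorname{tr}(AJ_u)/d$ and $P_vf(y)=\mathbb Ef(y+\sqrt vZ)$. Define
$$F(y,\eta,\beta)=\beta f(y+\eta)-\kappa\nabla P_vf(y).$$
Then
$$\big\langle F(y,V^\top\bar\phi,V^\top A\bar X)\big\rangle=V^\top A\operatorname{Cov}(X,f)-\kappa\nabla P_vf(y).$$
The squared norm of this vector is the average of $F(y,\eta,\beta)\cdot F(y,\eta',\beta')$ over two independent posterior copies $X,X'$. The five arguments are the projections of
$$M_u,\quad\bar\phi,\quad A\bar X,\quad\bar\phi',\quad A\bar X' .$$
Let $\Gamma$ be the normalized Gram matrix of these vectors, and let $\Gamma_0=\langle\Gamma\rangle$.

Under the Gaussian law with matrix $\Gamma_0$, the blocks $y$, $(\eta,\beta)$ and $(\eta',\beta')$ are independent. Gaussian integration by parts gives $\mathbb E[F\mid y]=0$. So the product has mean zero under this law.

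The entries of $\Gamma$ within one copy have variance $\lesssim\delta^2$, by Lemma 1. The entries between copies have variance $\lesssim1/d$, since $\|\Sigma_u\|\le K$ and $\operatorname{tr}\Sigma_u\lesssim d$. The entries involving $M_u$ have variance $\lesssim|M_u|^2/d^2$.

After averaging over $z$, we therefore have $\mathbb E|\Gamma-\Gamma_0|^2\lesssim\delta^2$. Lemma 1 also gives $\mathbb E|\Gamma|^2\lesssim1$. By (13) and Cauchy–Schwarz, (15) holds with $P_vf$ in place of $H$. The choice $F=f(y+\eta)-P_vf(y)$ gives (14) in the same form.

It remains to replace $v=(\langle|\phi|^2\rangle-|M_u|^2)/d$ by its mean $1-\rho(u)$. The first term has variance $\lesssim\delta^2$, by Lemma 1 under $p$ and Jensen's inequality. The second has variance $\lesssim1/d$, by (10). Since $P_vf$ and $\nabla P_vf$ are Lipschitz in $v$, the replacement costs $O(\delta^2)$. ∎

### B.2 The Guidance Vector: Part (a)

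We use Eldan's stochastic localization in the form given in [17]. Observe $\tau X$ plus a standard Brownian motion at time $\tau$. The posterior at time $\tau=u^2$ is that of Section 2.1, with $z\sim p_u$. For functions $F$ of polynomial growth,
$$d\langle F\rangle=\operatorname{Cov}(X,F)\cdot dW_\tau,$$
where $W$ is a Brownian motion. All of this is independent of $V$.

Put $y=V^\top\langle\phi\rangle$. Since $\partial_\rho H=-\frac12\operatorname{tr}\nabla^2H$, Itô's formula gives
$$d\big(\langle f\rangle-H(\rho,y)\big)=\big(\operatorname{Cov}(X,f)-JV\nabla H\big)\cdot dW-\tfrac12\operatorname{tr}(\nabla^2H\,E_\tau)\,d\tau,$$
where
$$E_\tau=V^\top J^\top JV-d^{-1}\mathbb E\|J\|_F^2\,I_k .$$
Given $J$, the matrix $V^\top J^\top JV$ has mean $d^{-1}\|J\|_F^2I_k$ and entries of variance $\lesssim1/d$. Lemma 2 then gives $\mathbb E|E_\tau|^2\lesssim\delta^2$.

The Itô isometry, with (14) at both endpoints, yields
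$$\int_0^{r^2}\mathbb E\big|\operatorname{Cov}(X,f)-JV\nabla H\big|^2d\tau\lesssim\delta .$$
Both $\langle f\rangle$ and $H$ lie between $\inf f$ and $\sup f$, so
$$|\Delta-JVa|^2\lesssim|\operatorname{Cov}(X,f)-JV\nabla H|^2+(1+|E_\tau|)\,|\langle f\rangle-H|^2 .$$
The last term has mean $\lesssim\delta$. This proves the bound in (a) for $z\sim p_u$. Lemma 3, applied for each $V$ and $u$, transfers it to $z_u^\gamma$. ∎

### B.3 The Guided Trajectory: Part (b)

We use the Alekseev–Gröbner variation-of-constants formula. The function
$$u\mapsto V^\top M_r\big(T_{u,r}(z_u^\gamma)\big)$$
equals $\xi(r)$ at $u=0$ and $m(r)$ at $u=r$. Since $\partial_uT_{u,r}=-\nabla T_{u,r}D_u$, differentiating it gives the exact identity

$$
m(r)=\xi(r)+w\int_0^r\big(V^\top A_{r,u}\Delta_u\big)(z_u^\gamma)\,du. \tag{16}
$$

The integrand depends on the guided trajectory only through its position at time $u$, so Lemma 3 applies to it. Recall that $\Delta_u=\operatorname{Cov}(X,f)/\langle f\rangle$. Lemma 4 with $A=A_{r,u}$, followed by Lemmas 2 and 3, gives
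$$\mathbb E\big|(V^\top A_{r,u}\Delta_u)(z_u^\gamma)-R(r,u)\,a(\rho(u),m(u))\big|^2\lesssim\delta .$$
Subtracting (4) from (16), we obtain
$$\mathbb E|m(r)-\mathcal Y[\xi](r)|\lesssim\delta^{1/2}+\int_0^r\mathbb E|m(u)-\mathcal Y[\xi](u)|\,du .$$
Gronwall's inequality proves (b). ∎

### B.4 The Limiting Law: Part (c)

Gronwall's inequality also gives

$$
|\mathcal Y[\eta](r)-\mathcal Y[\eta'](r)|\lesssim|\eta(r)-\eta'(r)|+\int_0^r|\eta-\eta'|\,du. \tag{17}
$$

Since $\rho$ is increasing and $R$ is bounded, for $u\le s$ we have

$$
\mathbb E|\xi(s)-\xi(u)|^2=\mathbb E|\xi^G(s)-\xi^G(u)|^2\le2k\big(C(s,s)-C(s,u)\big)\lesssim s-u. \tag{18}
$$

Replace $\xi$ and $\xi^G$ by step functions on a uniform grid of $n$ points ending at $r$. By (17) and (18), this changes the outputs by $O(n^{-1/2})$ in $L^1$. The outputs are now Lipschitz functions of the vectors $\Xi,\Xi^G\in\mathbb R^{kn}$ of grid values.

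Fix $n$ and $F\in C_b^2(\mathbb R^{kn})$. Take two independent seeds, and let $\Gamma$ be the normalized Gram matrix of the $2n$ vectors $M_u(z_u)$, $M_u(z'_u)$ at the grid times. Its mean is block diagonal, and each block is $C$ restricted to the grid. By the Gaussian Poincaré inequality, its entries have variance $\lesssim1/d$.

Apply (13) to the product of two copies of $F-\mathbb EF(\Xi^G)$. This gives
$$\mathbb E_V\big(\mathbb E[F(\Xi)\mid V]-\mathbb EF(\Xi^G)\big)^2=O_{F,n}(d^{-1/2}).$$

Both vectors have second moment at most $kn$. After restricting to a large ball, the Arzelà–Ascoli theorem shows that finitely many such $F$ control the expected bounded-Lipschitz distance up to any prescribed error. That distance therefore tends to zero uniformly over $(p,\phi)$. Let $d\to\infty$, then $n\to\infty$, and use (b). ∎

## C Mechanism of Nonlinear CFG

### C.1 Proof of Theorem 2

Let $y\sim\mathcal N(0,\rho I)$ and $Y=y+\sqrt{1-\rho}\,Z$. Reweighting by $f_\infty(Y)$ changes the law of $y$ to
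$$\mathcal N\big(\rho\mu,\ \rho I+\rho^2(\Lambda-I)\big).$$
The function $H$ associated with $f_\infty$ is the density ratio of these two laws of $y$. Its logarithmic gradient is (6). The case $\rho=0$ follows by continuity.

Next,
$$|f_B-f_\infty|+|\nabla f_B-\nabla f_\infty|\le c\,(1+|y|^2)(1+f_\infty)\mathbf 1_{|y|>B}$$
for $B\ge1$, with $c$ independent of $B$. The Hessian of $\log f_\infty$ is $I-\Lambda^{-1}\prec I$. Hence the integrals of this bound against Gaussians with covariance at most $I$ and bounded mean tend to zero uniformly. The drifts $a_B$ therefore converge to $a_\infty$ uniformly on compact subsets of $[0,1]\times\mathbb R^k$.

By (18) and the Sudakov–Fernique comparison with Brownian motion, $\mathbb E\sup_{u\le r}|\xi^G(u)|$ is bounded uniformly over models. On the event that this supremum is at most a given constant, the solution of (4) with drift $a_\infty$ stays in a fixed ball.

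Apply Gronwall's inequality until the solutions with drifts $a_B$ and $a_\infty$ first differ by $1$. Their difference tends to zero in probability as $B\to\infty$, uniformly over models.

By (7), the solution with drift $a_\infty$ has law $\mathcal N(\rho g(\Lambda)\mu,\rho G(\Lambda))$. Theorem 1(c) finishes the proof. ∎

### C.2 Proof of Theorem 3

**A representation without memory.** Put $\varepsilon=\lambda-1$. In the space $\mathcal H$, consider the linear ODE

$$
\dot\zeta_u=w\,a_u\,\dot e(u),\qquad a_u=\frac{\mu+\varepsilon y_u}{\lambda_u},\qquad y_u=(e(u),\zeta_u). \tag{19}
$$

By (12), $y$ solves (7) with input $(e(\cdot),\zeta_0)$. Let $\Theta_r$ be the propagator of (19) for $\mu=0$, and put $\kappa=\Theta_r^*e(r)\ne0$.

The solution of (7) is an affine functional of its input, and $\xi^G$ has covariance $(e(s),e(u))$. Therefore

$$
y_r=(\kappa,\zeta_0)+\rho g\mu,\qquad \rho G=\|\kappa\|^2. \tag{20}
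$$

**An energy identity.** Define
$$P_u=\frac{\varepsilon y_u^2+2\mu y_u-\rho(u)\mu^2}{\lambda_u}.$$
Its partial derivative in $y$ is $2a_u$, and its partial derivative in $\rho$ is $-a_u^2$. Since $\dot y_u=(\dot e,\zeta)+wa_u\dot\rho/2$, we get
$$\dot P_u=2a_u(\dot e,\zeta)+\gamma a_u^2\dot\rho,\qquad \frac d{du}\|\zeta_u\|^2=2wa_u(\dot e,\zeta).$$
As $P_0=0$, integration gives

$$
\|\zeta_0\|^2=\|\zeta_r\|^2-wP_r+w\gamma\int_0^ra_u^2\,\dot\rho(u)\,du. \tag{21}
$$

**The first bound.** Take $\mu=0$ and let $\Pi=(\Theta_r\Theta_r^*)^{-1}$. Read as an identity of quadratic forms in $\zeta_r$, (21) says
$$\Pi=I-\frac{w\varepsilon}{\lambda_r}\,e(r)\otimes e(r)+\Omega,$$
where $\Omega\succeq0$ is the trace-class operator defined by the integral.

The generator of (19) has rank one, so $\Theta_r-I$ is trace class. Liouville's formula for its Fredholm determinant gives
$$\det\Theta_r=\exp\int_0^r\frac{w\varepsilon\dot\rho(u)}{2\lambda_u}\,du=\lambda_r^{w/2}.$$

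Let $\hat e=e(r)/\sqrt\rho$, and let the subscript $\perp$ denote compression to $\hat e^\perp$. By (20) and the Schur complement formula,

$$
G=(\hat e,\Pi^{-1}\hat e)=\frac{\det\Pi_\perp}{\det\Pi}=\lambda_r^{w}\det(I+\Omega_\perp)\ge\lambda_r^w. \tag{22}
$$

**The equality case.** Suppose $\gamma>0$ and $\varepsilon\ne0$. Equality in (22) means $\Omega_\perp=0$. Since $\dot\rho>0$, this says that every solution ending in $e(r)^\perp$ has $y_u=0$ for all $u$.

Such a solution is constant by (19). Hence $e(r)^\perp\subset e(u)^\perp$, and $e(u)$ is parallel to $e(r)$. Conversely, if all $e(u)$ are parallel to $e(r)$, then constants in $e(r)^\perp$ solve (19), and $\Omega_\perp=0$. By (12), parallelism is the condition $C(r,u)^2=\rho(r)\rho(u)$.

**The other two bounds.** Given $y\in\mathbb R$, choose $\zeta_0=(y-\rho g\mu)\kappa/\|\kappa\|^2$, so that $y_r=y$. We have $\|\zeta_r\|^2\ge y^2/\rho$ and $\rho P_r=y^2-(y-\rho\mu)^2/\lambda_r$. Then (21) gives

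$$
\frac{(y-\rho g\mu)^2}{G}\ \ge\ \frac{w(y-\rho\mu)^2}{\lambda_r}-\gamma y^2\qquad\text{for all }y,\mu. \tag{23}
$$

Setting $\mu=0$ proves the second bound in (8).

Now set $\mu=1$, $y=\rho(1+v)$ and $h=g-1$. Inequality (23) becomes
$$\Big(\frac1G+\gamma-\frac w{\lambda_r}\Big)v^2+2\Big(\gamma-\frac hG\Big)v+\frac{h^2}G+\gamma\ge0\qquad\text{for all }v .$$
Its discriminant is nonpositive. Using
$$\Big(\frac1G+\gamma\Big)\Big(\frac{h^2}G+\gamma\Big)-\Big(\gamma-\frac hG\Big)^2=\frac{\gamma g^2}G,$$
we obtain

$$
\gamma\lambda_r\,g^2\ge w(g-1)^2+w\gamma G. \tag{24}
$$

For $\gamma>0$, this proves the third bound and shows that $g\ne0$. The gain $g$ is continuous in $\lambda\in(0,\infty)$, and (7) gives $g(1)=w$. Hence $g>0$.

For $\gamma=0$, (24) gives $g=1$, while (22) and (23) give $G=\lambda_r$. ∎

## D Proof of Theorem 4

In this appendix, $c$ denotes constants depending only on $\nu,\lambda,\gamma$.

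**One patch.** Let $e_0$ be the curve of Appendix A.2 for $\nu$. At time $s$, write $Z=z-sX$, so that $\bar X=-\bar Z/s$. The derivative (11) becomes
$$s^{-2}\operatorname{Cov}\big(Z,\ \langle Z\rangle\cdot\bar Z+|\bar Z|^2\big).$$
Its norm is at most $cs^{-2}\langle|Z|^3\rangle$. Unconditionally, $Z$ is standard Gaussian. Together with continuity on $[0,1]$, this gives $\|\dot e_0(s)\|\le c\min(1,s^{-2})$.

Put $\psi(v)=e_0(e^v)$. Then $\|\psi'(v)\|\le ce^{-|v|}$. Thus $\psi(-\infty)=0$, and $\psi$ has a limit $\psi_\infty$ at $+\infty$.

**The kernel.** The unconditional flow acts separately on the patches. Hence
$$C(s,u)=\int\big(\psi(v+\log s),\psi(v+\log u)\big)\,\beta_n(dv),\qquad \beta_n=\frac1n\sum_jb_j\,\delta_{\log\sqrt{b_j}}.$$
The measures $\beta_n$ have uniformly bounded support and converge to the uniform law on an interval $I$ of length $L$. So $C$ and $R$ converge uniformly on $[0,r]^2$, and the gains converge with them. We may therefore work with the limiting kernel.

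Write $\ell=\log s$, $t=\log u$ and $\omega=(\psi_\infty-\psi,\psi)$. Then
$$\partial_t\big[C(s,u)-\rho(u)\big]=\frac1L\int_I\Big[\big(\psi(v+\ell)-\psi_\infty,\ \psi'(v+t)\big)+\omega'(v+t)\Big]dv .$$
Integrate the absolute value over $t\le\ell$. The first term contributes at most
$$\frac1L\int_{\mathbb R}\|\psi(v)-\psi_\infty\|\int_{-\infty}^v\|\psi'(t)\|\,dt\,dv\le\frac cL .$$
In the second term, integrate over $v\in I$ first. Its contribution is then at most $2L^{-1}\int_{\mathbb R}|\omega|\le c/L$. Consequently,

$$
\sup_s\int_0^s|R(s,u)-\dot\rho(u)|\,du\le\frac cL,\qquad \sup_{s,u}|C(s,u)-\rho(s\wedge u)|\le\frac cL . \tag{25}
$$

**The gains.** On continuous functions on $[0,r]$, define
$$\mathcal Ky(s)=w\varepsilon\int_0^sR(s,u)\frac{y(u)}{\lambda_u}\,du,\qquad \varepsilon=\lambda-1 .$$
Let $\mathcal K_0$ be the same operator with $\dot\rho(u)$ in place of $R(s,u)$. Since $\rho\le1$ and $\lambda_u\ge\min(1,\lambda)$, Gronwall's inequality gives $\|(I-\mathcal K_0)^{-1}\|\le c$, uniformly in $r$.

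By (25), $\|\mathcal K-\mathcal K_0\|\le c/L$. For large $L$, the two resolvents therefore differ by at most $c/L$. Evaluated at $r$, they are signed measures of bounded total variation, at distance at most $c/L$.

The variance in (7) is the double integral of $C$ against the first of these measures. The mean is the integral of $s\mapsto w\mu\int_0^sR(s,u)\lambda_u^{-1}du$ against it. Take $\mu=1$. By (25), both moments are within $c/L$ of those of
$$dy=w\,\frac{1+\varepsilon y}{1+\varepsilon t}\,dt+dW_t,\qquad y(0)=0,$$
at time $t=\rho(r)$.

This equation has mean $(\lambda_r^w-1)/\varepsilon$ and variance
$$\int_0^{\rho}\Big(\frac{\lambda_r}{1+\varepsilon t}\Big)^{2w}dt=\frac{\lambda_r^{2w}-\lambda_r}{(2w-1)\varepsilon}.$$
Substituting $w=1+\gamma$ proves the theorem. ∎
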